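\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assum}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cH}{\mathcal{H}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sgn}{sgn}

\title{Gaussian fields given their level sets,\\
with application to level set Cox processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A level set Cox process divides its domain into classes by thresholding a
latent Gaussian random field. The data depend on this field only through the
partition, and many functions give the same partition. This paper determines
the conditional law of the field given the partition, which is the limit of
the posterior distribution as data accumulate. For every continuously
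differentiable Gaussian field with a strictly positive definite covariance, in
dimension at least two, the partition almost surely determines the gradient of
the field along the class boundaries, including its length. If the boundaries
are regular, the conditional law is exactly a Gaussian measure, with the
covariance of kriging from the boundaries, restricted to a convex set of
positive probability. Neither stationarity nor a Markov property is needed.

For Mat\'ern fields in dimension $d$, the derivatives on the boundaries are
determined up to order $(d+1)/2$ and no further. For the squared exponential
covariance, an arbitrarily small piece of boundary determines the entire
field. Finally, we find the exact smoothness threshold for consistent
estimation of a covariate effect in the latent field.
\end{abstract}

\section{Introduction}

Thresholded Gaussian random fields are a standard model for random partitions
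of space. They appear in the analysis of binary spatial data \cite{deoliveira},
as priors in geometric inverse problems \cite{iglesias,dunlop}, and in the level
set Cox process (LSCP) of Hildeman, Bolin, Wallin and Illian \cite{hbwi}. The
LSCP is a point process with log intensity
\begin{equation}\label{eq:model}
\log\lambda(s)=\sum_{k=1}^K \zeta_k(s)\,\mathbf 1\{c_{k-1}<X(s)\le c_k\},
\end{equation}
where the class fields $\zeta_k$ and the \emph{level set field} $X$ are
independent Gaussian fields. We ask what data can reveal about $X$.

The question arises from the rainforest example in \cite{hbwi}, where one class
represents a swamp of unknown extent. Hildeman et al.\ close by proposing that
several species share one level set field, so that information about it is
pooled, and that covariates be added to it to explain the classes. Enough data
will locate the shore of the swamp. Will they say anything more about $X$? For
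an arbitrary function they would not. With one threshold $c$, multiplying $X-c$
by any positive function leaves the partition unchanged, so the shore gives the
direction of the gradient but not its length.

For a Gaussian field the answer is different. We prove that the length of the
gradient along the class boundaries is a function of the partition, for every
nondegenerate $C^1$ Gaussian field in dimension $d\ge2$
(Theorem~\ref{thm:grad}). We then identify the whole conditional law of $X$
given the partition (Theorem~\ref{thm:law}). Although this conditioning is
nonlinear and on an event of probability zero, it reduces to kriging. In
particular, for fields with regular boundaries, a linear functional of $X$ can
be learned if and only if it could be predicted without error from observations
of $X$ on the boundaries, regarded as a fixed design.

Earlier theory for level set models treats well-posedness and discretization of
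the posterior \cite{iglesias,dunlop,hbwi}, exact simulation \cite{goncalves},
and consistent recovery of the piecewise constant function \cite{afkham}. Rates
for estimating a boundary are given in \cite{lighosal}, and level curves are
used to estimate anisotropy in \cite{adc}. These works do not recover the
latent field. Conditioning on finitely many level crossings goes back to Kac
and Slepian \cite{kac}; see also \cite{aw}. It gives a non-Gaussian law, biased
by the slopes at the crossings, and it is the starting point for our proof of
Theorem~\ref{thm:law}. The closest earlier results that we know rely on special
structure. Certain band-limited functions are determined up to scale by their
zero crossings \cite{curtis}. The hyperbolic and planar Gaussian analytic
functions are determined up to a phase by all their complex zeros
\cite{pv,gp}. The planar Gaussian free field, which is Markov, remains Gaussian
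given a level line \cite{ss}. Our main theorems use no such structure. The idea
of listing exactly the quantities that a conditioning fixes comes from the
rigidity theory of Ghosh and Peres \cite{gp}.

Section~\ref{sec:model} describes the model and states the result on gradients.
Section~\ref{sec:inference} gives the limit of the posterior.
Section~\ref{sec:application} applies the results to common covariance
functions and to covariate effects, and Section~\ref{sec:discussion} discusses
their scope. Two appendices hold the supporting results and the proofs.

\section{The model and its properties}\label{sec:model}

We set up the notation in Subsection~\ref{sec:lscp}, list examples in
Subsection~\ref{sec:examples}, and state the first two results in
Subsection~\ref{sec:properties}.

\subsection{Level set model}\label{sec:lscp}

Let $D=[0,1]^d$; the size of the cube plays no role. Fix $K\ge2$ and thresholds
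$-\infty=c_0<c_1<\dots<c_K=\infty$. Let $W$ be a Gaussian element of a separable
Banach space $E$, with Cameron--Martin space $\cH$. The level set field is
$X=X_W$, where $w\mapsto X_w$ is a bounded linear map from $E$ to $C(D)$. We
assume throughout that $\Var X(s)>0$ for all $s$. The basic case is $W=X$, but
$W$ may also contain regression coefficients or values of the field outside $D$.

Let $Q$ be the set of dyadic points in the interior of $D$. The \emph{partition}
is $Z=(Z(q))_{q\in Q}$, where $Z(q)=k$ if $c_{k-1}<X(q)\le c_k$. The class
boundaries are
\[
\Gamma_k=\overline{\{q:Z(q)\le k\}}\cap\overline{\{q:Z(q)>k\}},\quad 1\le k<K,
\qquad \Gamma=\bigcup_k\Gamma_k .
\]
They are functions of $Z$, and $X=c_k$ on $\Gamma_k$. We write $\Pi_Z$ for the
conditional law of $W$ given $Z$.

For a fixed closed set $F\subset D$, let $\gamma_F$ be the law of the kriging
error $W-\E[W\mid X(s),s\in F]$. It is the centered Gaussian measure with
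Cameron--Martin space
\[
\cH_F=\{h\in\cH: X_h=0\text{ on }F\}.
\]
The kriging variance of a continuous linear functional $\ell\in E^*$ is
\begin{equation}\label{eq:krig}
v_F(\ell)=\inf\Var\Big(\ell(W)-\sum_i a_iX(s_i)\Big)
=\sup\{\ell(h)^2:h\in\cH_F,\ \|h\|_\cH\le1\},
\end{equation}
where the infimum is over finite sums with $s_i\in F$. The symbols
$\gamma_\Gamma$, $\cH_\Gamma$ and $v_\Gamma$ denote these deterministic objects
evaluated at $F=\Gamma$.

\begin{assum}\label{ass:1}
We have $d\ge2$, the map $w\mapsto X_w$ is bounded from $E$ to $C^1(D)$, and the
covariance matrix of $X$ at any finite set of distinct points is nonsingular.
\end{assum}

Call $w$ \emph{regular} if $\sum_i s_i(1-s_i)(\partial_iX_w(s))^2>0$ at every
$s\in D$ where $X_w(s)$ equals a threshold. This says that the level sets are
$C^1$ hypersurfaces that meet the faces of $D$ transversally.

\begin{assum}\label{ass:2}
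Almost surely, $W$ is regular.
\end{assum}

\subsection{Model examples}\label{sec:examples}

We use three centered isotropic fields with unit variance. The Mat\'ern field
with smoothness $\nu$ and inverse range $\kappa$ has spectral density
proportional to $(\kappa^2+|\xi|^2)^{-\alpha}$, where $\alpha=\nu+d/2$. Its
Cameron--Martin space is the Sobolev space $H^\alpha$, and its paths are locally
in the H\"older class $C^\theta$ for all $\theta<\nu$. The squared exponential
field has covariance $e^{-\kappa^2|s-t|^2/2}$. The random wave has spectral
measure uniform on the sphere $|\xi|=\kappa$.

Let $d\ge2$. The last two fields satisfy both assumptions. The Mat\'ern field
satisfies Assumption~\ref{ass:1} if $\nu>1$, and Assumption~\ref{ass:2} if
$\nu>2d/(d+1)$, which is $4/3$ in the plane. These claims are checked in
Appendix~\ref{app:proofs}.

\subsection{Model properties}\label{sec:properties}

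The partition is always at least as informative as kriging from its boundaries.
This needs neither assumption.

\begin{prop}\label{prop:bound}
Almost surely, $\Var_{\Pi_Z}(\ell)\le v_\Gamma(\ell)$ for all $\ell\in E^*$.
\end{prop}

Observing a Mat\'ern field on a fixed smooth hypersurface does not determine its
normal derivative there. The random hypersurface $\Gamma$ behaves differently.

\begin{thm}\label{thm:grad}
Let Assumption~\ref{ass:1} hold. Almost surely, every $h\in\cH_\Gamma$ satisfies
$\nabla X_h=0$ on $\Gamma$, and
\[
\nabla X(s)=\nabla\,\E[X\mid Z](s)\qquad\text{for all }s\in\Gamma .
\]
Thus the partition determines the gradient of $X$ on the class boundaries.
\end{thm}

Appendix~\ref{app:proofs} contains both proofs. The reconstruction depends on
the law of $X$, as it must, since $X$ and $2X$ have the same zero set. It fails
for $d=1$, where the slopes at the crossings remain random \cite{kac}. It also
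fails for a centered field with finitely many basis functions and the single
threshold $0$, because the norm of the standardized coefficient vector is then
independent of $Z$.

\section{Inference}\label{sec:inference}

Let $Y_1,Y_2,\dots$ be point patterns from \eqref{eq:model} that share $X$ and
are conditionally independent given $W$. Each has its own independent copy of
the continuous class fields $(\zeta_k)_k$. We assume that the classes can be told
apart, in the sense that the $K$ numbers $\E e^{\zeta_k(s)}$ are distinct for
almost every $s$.

\begin{prop}\label{prop:posterior}
Almost surely, the posterior law of $W$ given $Y_1,\dots,Y_n$ converges weakly
to $\Pi_Z$ as $n\to\infty$. For each $\ell\in E^*$, the posterior mean and
variance of $\ell(W)$ converge almost surely to those under $\Pi_Z$.
\end{prop}

The same limit arises for any data that depend on $W$ only through $Z$ and
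eventually reveal $Z$, such as class labels observed on finer and finer dyadic
grids. To describe it, let
\[
C_Z=\{w\in E:\ \sgn(X_w-c_k)=\sgn(X-c_k)\text{ on }D,\ 1\le k<K\},
\]
with $\sgn0=0$. This set is convex, and for regular $W$ it depends only on $Z$.

\begin{thm}\label{thm:law}
Let Assumptions~\ref{ass:1} and~\ref{ass:2} hold. For almost every $Z$ there is a
unique $m\in E$ such that, if $G$ has the kriging error law $\gamma_\Gamma$, then
$\PP(m+G\in C_Z)>0$ and
\begin{equation}\label{eq:law}
\Pi_Z=\PP(m+G\in\cdot\mid m+G\in C_Z).
\end{equation}
Consequently, for all $\ell\in E^*$, the law of $\ell$ under $\Pi_Z$ is a point
mass if $v_\Gamma(\ell)=0$, and has a density if $v_\Gamma(\ell)>0$.
\end{thm}

See Appendix~\ref{app:proofs} for the proofs. They show that $m$ is a limit of
kriging predictors based on the values \emph{and gradients} of $X$ at finitely
many points of $\Gamma$. These gradients are available by
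Theorem~\ref{thm:grad}. Kriging from the threshold values alone gives the right
covariance in the limit but the wrong mean: for a centered field with the single
threshold $0$, it returns $0$.

\section{Application}\label{sec:application}

By \eqref{eq:krig}, deciding what can be learned amounts to finding the
Cameron--Martin functions that vanish on $\Gamma$. We do this in three cases,
with proofs in Appendix~\ref{app:proofs}.

\subsection{Mat\'ern fields}

\begin{thm}\label{thm:matern}
Let $d\ge2$, let $X$ be a Mat\'ern field, and let $p$ be an integer with
$1\le p<\nu$. The following hold almost surely.
\begin{enumerate}
\item[(i)] If $p\le(d+1)/2$, every derivative of $X$ of order $p$ at every point
of $\Gamma$ is constant under $\Pi_Z$.
\item[(ii)] If $p>(d+1)/2$, then at every point of $\Gamma$ the derivative of $X$
of order $p$ in the direction normal to $\Gamma$ has a density under $\Pi_Z$.
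\end{enumerate}
\end{thm}

The critical order does not depend on $\nu$. In the plane, the partition
determines the slope across a boundary but not the second derivative across it.
In three dimensions it determines the whole Hessian, provided $\nu>2$.

\subsection{Analytic fields}

\begin{thm}\label{thm:analytic}
Let $d\ge2$ and let $X$ be the squared exponential field or the random wave.
Almost surely on the event $\Gamma\ne\emptyset$, we have $X=\E[X\mid Z]$ on all
of $\R^d$.
\end{thm}

Since $D$ may be any cube, an arbitrarily small window that contains a class
boundary determines the field everywhere, including its amplitude.

\subsection{Analysis of covariates}

Let $X=\widetilde X+\beta B$, where $\widetilde X$ is a Mat\'ern field with known
smoothness $\nu$. The covariate $B$ is an observed realization of an independent
Mat\'ern field with smoothness $\nu_B$. The parameters are
$\vartheta=(\kappa,c_1,\dots,c_{K-1},\beta)$. Let $P_\vartheta$ be the law of
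$(Z,Y_1,Y_2,\dots)$ given $B$, and put $\rho(\vartheta)=\beta\kappa^{-\nu}$.

\begin{thm}\label{thm:cov}
Let $d\in\{2,3\}$ and $\nu\ge1$. The following hold for almost every $B$.
\begin{enumerate}
\item[(i)] If $\rho(\vartheta)=\rho(\vartheta')$, then $P_\vartheta$ and
$P_{\vartheta'}$ are equivalent.
\item[(ii)] If $\nu_B>\nu+(d-1)/2$, then all the $P_\vartheta$ are equivalent.
Hence not even the sign of $\beta$ can be estimated consistently.
\item[(iii)] Suppose that $\nu_B\le\nu+(d-1)/2$. Let $\hat\rho_n$ be the posterior
mean of $\beta$ given $Y_1,\dots,Y_n$, computed with $\kappa=1$, any fixed
thresholds and a Gaussian prior. For every $\vartheta$ with $\rho(\vartheta)$
outside a Lebesgue null set, $\hat\rho_n\to\rho(\vartheta)$ holds
$P_\vartheta$-almost surely on $\{\Gamma\ne\emptyset\}$.
\end{enumerate}
\end{thm}

Part (i) is a short consequence of Zhang's theorem \cite{zhang}. The new content
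is the threshold. If $X$ is observed directly, $\beta$ is consistently estimable
whenever $B\notin H^\alpha$ \cite{bolinwallin}, that is, for $\nu_B\le\nu+d/2$.
Thresholding therefore costs exactly half a derivative. For the planar field
with $\nu=1$ used in \cite{hbwi}, the critical value is $\nu_B=3/2$.

\section{Discussion}\label{sec:discussion}

The level set field is often treated as an auxiliary device of which only the
partition is identified. We have shown that the partition carries more, and that
for regular fields the remaining uncertainty is that of kriging from the class
boundaries, subject to sign constraints. What is learned depends strongly on the
covariance function: finitely many derivatives on the boundaries for Mat\'ern
fields, and everything for squared exponential fields.

The results hold almost surely when $X$ is drawn from the model, which is the
defining assumption of a Cox process. They do not cover a misspecified level set
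field, and they give no rates in $n$. For Mat\'ern fields with
$\nu\le2d/(d+1)$ we have not identified the conditional law.
Proposition~\ref{prop:bound} still applies there, as do Theorem~\ref{thm:grad}
for $\nu>1$ and Theorem~\ref{thm:cov} for $\nu\ge1$.

\appendix

\section{Theoretical results}\label{app:theory}

This appendix states the four lemmas behind the main theorems. We first recall
some facts about a centered Gaussian measure $\gamma$ on a separable Banach space
\cite{bogachev}. The unit ball $\mathcal B$ of its Cameron--Martin space is
compact, and $\Phi$ denotes the standard normal distribution function.
\begin{enumerate}
\item[(G1)] The translate of $\gamma$ by $h$ is singular to $\gamma$ unless $h$
lies in the Cameron--Martin space. In that case it is equivalent to $\gamma$, its
log density is Gaussian with variance $\|h\|^2$, and
$\gamma(A+h)\ge e^{-\|h\|^2/2}\gamma(A)$ for symmetric $A$.
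\item[(G2)] $\Phi^{-1}(\gamma(A+r\mathcal B))\ge\Phi^{-1}(\gamma(A))+r$ for $r>0$
\cite{borell}.
\item[(G3)] $\gamma(A\cap A')\ge\gamma(A)\gamma(A')$ for closed symmetric convex
sets $A,A'$ \cite{royen}.
\item[(G4)] Conditioning a finite-dimensional Gaussian vector on a convex set of
positive probability does not increase the variance of any linear function
\cite{bl}.
\end{enumerate}

The first lemma shows that no piece of a level set of $X$ is a regular zero set
of a Cameron--Martin function. Single out any one coordinate and write points of
$D$ as $(y,t)$, with $y\in\R^{d-1}$. Given a cube $R'\subset\R^{d-1}$ and $L>0$,
an \emph{$(R',L)$-net} is a set of $N=2^{J(d-1)}$ points $(y_i,t_i)\in D$, for
some $J\ge0$, such that the $y_i$ are the centers of the dyadic subcubes of $R'$
of generation $J$ and $|t_i-t_j|\le L|y_i-y_j|$.

\begin{lemma}\label{lem:compare}
Let Assumption~\ref{ass:1} hold. Let $X'$ be a centered Gaussian element of
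$C^1(D)$ with Cameron--Martin space $\cH'$ and nonsingular covariance matrices at
distinct points. Suppose that for all $R'$ and $L$ there is a constant $C$ such
that the covariance matrices $\Sigma$ of $X$ and $\Sigma'$ of $X'$ on every
$(R',L)$-net satisfy
\begin{equation}\label{eq:det}
\det\Sigma'\le(CN)^N\det\Sigma .
\end{equation}
Then the following hold almost surely.
\begin{enumerate}
\item[(i)] There are no $g\in\cH'$, interior point $x$ and index $k$ such that
$g(x)=0$, $\nabla g(x)\ne0$, and $X=c_k$ at all zeros of $g$ near $x$.
\item[(ii)] Every $g\in\cH'$ that vanishes on $\Gamma$ has $\nabla g=0$ on $\Gamma$.
\end{enumerate}
\end{lemma}

Condition \eqref{eq:det} is trivial for $X'=X-\E X$. The spare factor $N^N$
produces the order $(d+1)/2$ in Theorem~\ref{thm:matern}, through the next lemma.

\begin{lemma}\label{lem:matern}
Let $d\ge2$ and $\nu>0$.
\begin{enumerate}
\item[(i)] If a stationary Gaussian field $G$ has spectral density at least a
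positive multiple of $(1+|\xi|^2)^{-\nu-d/2}$, then
$\Var(G(x)\mid G(z),|z-x|\ge r)\ge cr^{2\nu}$ for $r\le1$.
\item[(ii)] The covariance matrix of a Mat\'ern field on an $(R',L)$-net
satisfies $c^N\le N^{2\nu N/(d-1)}\det\Sigma\le C^N$, where $c,C>0$ depend only on
the field, $R'$ and $L$.
\end{enumerate}
\end{lemma}

The last two lemmas localize the conditioning. Let $V$ be a vector field with
components $V_i(s)=s_i(1-s_i)P_i(s)$, where the $P_i$ are polynomials with
rational coefficients. Its flow $\varphi_t$ preserves $D$. For each $k$, let
$F_k^-,F_k^0,F_k^+$ be finite unions of closed dyadic subcubes that together
cover $D$. The associated \emph{chart} is the set $U$ of all $w\in E$ such that,
for every $k$,
\begin{gather*}
X_w<c_k\ \text{ on }F_k^-\cup\varphi_{-1}(F_k^0),\qquad
X_w>c_k\ \text{ on }F_k^+\cup\varphi_{1}(F_k^0),\\
V\cdot\nabla X_w>0\ \text{ on }\{X_w=c_k\}.
\end{gather*}
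There are countably many charts. Each is open and consists of regular elements.
For $w\in U$, the function $X_w$ can only cross $c_k$ upwards along a flow line,
so it meets $c_k$ at most once on that line.

\begin{lemma}\label{lem:chart}
If $w$ is regular, then $\{X_w=c_k\}$ is the $k$th boundary of its partition, and
the partition determines $\sgn(X_w-c_k)$ on $D$. Any two regular elements with
the same partition lie in a common chart.
\end{lemma}

Write $\gamma_\Gamma^m$ for the translate of $\gamma_\Gamma$ by $m$.

\begin{lemma}\label{lem:local}
Let Assumption~\ref{ass:1} hold and let $U$ be a chart. For almost every $Z$ with
$\Pi_Z(U)>0$, there are $a>0$ and $m\in E$ such that the restrictions of $\Pi_Z$
and $a\gamma_\Gamma^m$ to $U$ coincide.
\end{lemma}

\section{Proofs}\label{app:proofs}

We discard the null event that $X(q)$ equals a threshold for some $q\in Q$. The
two closed sets in the definition of $\Gamma_k$ cover $D$. Therefore
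\begin{equation}\label{eq:separate}
\text{every connected subset of $D$ that contains $q,q'$ with $Z(q)\le k<Z(q')$
meets $\Gamma_k$.}
\end{equation}
Applied to short segments, this shows that the points of $\Gamma_k$ interior to
$D$ are dense in $\Gamma_k$.

\begin{proof}[Verification of the assumptions for the examples]
For $d\ge2$, every continuous nonconstant isotropic covariance function is
strictly positive definite \cite{sun}. This gives Assumption~\ref{ass:1}. For
Assumption~\ref{ass:2}, the paths are in $C^\theta$ for some
$\theta\in(2d/(d+1),2)$, and $(X(s),\nabla X(s))$ has a bounded density. Consider
a face of $D$ of dimension $j\in\{0,\dots,d\}$ and a grid of mesh $r$ in it. If
$X-c_k$ and its tangential gradient both vanish at a point of the face, they are
$O(r^\theta)$ and $O(r^{\theta-1})$ at the nearest grid point. On the event
$\|X\|_{C^\theta}\le M$, this has probability $O(r^{-j}r^{\theta+j(\theta-1)})$,
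which tends to $0$ with $r$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:bound}]
Enumerate $Q$, and let $\Pi^N$ be the law of $W$ given the first $N$ labels. Each
label confines a linear functional of $W$ to an interval. By (G4),
$\Var_{\Pi^N}(\ell)\le\Var\ell(W)$ for all $\ell$. By martingale convergence,
$\Pi^N\to\Pi_Z$ weakly, almost surely. The variance
$\frac12\iint(\ell(w)-\ell(w'))^2\,\Pi(dw)\Pi(dw')$ is weakly lower
semicontinuous in $\Pi$. Hence, outside a single null set,
\[
\Var_{\Pi_Z}(\ell)\le\Var\ell(W)\qquad\text{for all }\ell\in E^* .
\]
Fix such a $Z$ for which $\Pi_Z$ is carried by elements with partition $Z$. For
$s\in\Gamma$, the functional $w\mapsto X_w(s)$ is then constant under $\Pi_Z$.
Apply the inequality to $w\mapsto\ell(w)-\sum_ia_iX_w(s_i)$ with $s_i\in\Gamma$.
The left side is still $\Var_{\Pi_Z}(\ell)$, and the infimum of the right side is
$v_\Gamma(\ell)$.
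\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:posterior}]
By Fubini's theorem, the sets $\{X=c_k\}$ are almost surely Lebesgue null. Off
these sets the class label $k(s)$ is locally constant, so it is determined by
$Z$. Thus $(Y_i)_i$ and $W$ are conditionally independent given $Z$. Given $Z$,
the $Y_i$ are i.i.d.\ with mean intensity $\E e^{\zeta_k(s)}$ at $k=k(s)$. The law
of large numbers recovers this function almost everywhere, and hence recovers
$Z$. So the law of $W$ given all the $Y_i$ is $\Pi_Z$, and martingale convergence
gives the claims.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:compare}]
\emph{Step 1: reduction to countably many events.} Suppose that $g$, $x$ and $k$
as in (i) exist. After permuting coordinates and possibly changing the sign of
$g$, there are a rational box $R=R'\times I$ in the interior of $D$, with $R'$ a
cube, and rational numbers $a,M>0$ with the following properties. We have
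$\partial_dg\ge4a$ on $R$ and $|\nabla g|,|\nabla X|\le M$ on $D$, and every
segment $\{y\}\times I$ with $y\in R'$ contains a point where $g=0$ and $X=c_k$.

Fix $R,a,M,k$. Put $L=(M+2a)/(2a)$ and take $C$ from \eqref{eq:det}. Choose
$\eta>0$ so small that $\|u\|_{\cH'}\le\eta$ implies $\|u\|_{C^1}\le a$, and so
that
\[
\PP(\eta\|X'\|_{C^1}\le a)\ge\tfrac12,\qquad (eC)^{1/2}M\eta/a\le\tfrac12 .
\]
Here $\|u\|_{C^1}=\max(\sup|u|,\sup|\nabla u|)$. A fixed countable dense subset of
$\cH'$ contains some $g_0$ with $\|g-g_0\|_{\cH'}\le\eta$. Then
$\partial_dg_0\ge3a$ and $|\nabla g_0|\le M+a$ on $R$. Fix a $g_0$ with these two
properties.

Let $y_1,\dots,y_N$ be the centers of the dyadic subcubes of $R'$ of generation
$J$, and define the deterministic compact set
\[
T=\{t\in I^N:\ \text{there is $u$ with }\|u\|_{\cH'}\le\eta\text{ and }
(g_0+u)(y_i,t_i)=0\text{ for all }i\}.
\]
On $R$ we have $\partial_d(g_0+u)\ge2a$ and $|\nabla(g_0+u)|\le M+2a$, so every
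$t\in T$ gives an $(R',L)$-net. Let $A_N$ be the event that $|\nabla X|\le M$ and
that, for some $t\in T$, $X(y_i,t_i)=c_k$ for all $i$. The situation above
implies $A_N$ for all $J$. Only countably many choices have been made, so (i)
follows if $\PP(A_N)\to0$ as $J\to\infty$.

\emph{Step 2: an upper bound for $X$.} Let
$\Delta(t)=(2\pi)^{-N/2}(\det\Sigma(t))^{-1/2}$ be the maximum of the density of
$(X(y_i,t_i))_i$, and define $\Delta'$ in the same way for $X'$. Let $T^\delta$ be
the $\delta$-neighborhood of $T$ in the maximum norm. On $A_N$, the set of
$t\in T^\delta$ with $|X(y_i,t_i)-c_k|\le M\delta$ for all $i$ has volume at least
$(2\delta)^N$. Its expected volume is at most $(2M\delta)^N\int_{T^\delta}\Delta$.
Letting $\delta\to0$ gives
\begin{equation}\label{eq:upper}
\PP(A_N)\le M^N\int_T\Delta(t)\,dt .
\end{equation}

\emph{Step 3: comparison with a field of small variance.} Put
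$\epsilon=\eta/\sqrt N$ and $f=g_0+\epsilon X'$. Let $B_t$ be the event that
$\partial_df\ge a$ on $R$ and $|f(y_i,t_i)|\le\delta$ for all $i$. For every
outcome, the set of $t\in I^N$ for which $B_t$ occurs has volume at most
$(2\delta/a)^N$. Hence $\int_T\PP(B_t)\,dt\le(2\delta/a)^N$.

For $t\in T$, take $u$ from the definition of $T$ and write
$f=(g_0+u)+(\epsilon X'-u)$. The event $B_t$ occurs if
$\|\epsilon X'-u\|_{C^1}\le a$ and $|(\epsilon X'-u)(y_i,t_i)|\le\delta$ for all
$i$. Since $\|u\|_{\cH'}^2/\epsilon^2\le N$, (G1) and (G3) give
\[
\PP(B_t)\ge\tfrac12e^{-N/2}\,
\PP\big(|\epsilon X'(y_i,t_i)|\le\delta\text{ for all }i\big).
\]
As $\delta\to0$, the last probability is asymptotic to
$(2\delta/\epsilon)^N\Delta'(t)$. By Fatou's lemma,
\begin{equation}\label{eq:lower}
\int_T\Delta'(t)\,dt\le2e^{N/2}\Big(\frac{\eta}{a\sqrt N}\Big)^N .
\end{equation}
By \eqref{eq:det}, $\Delta\le(CN)^{N/2}\Delta'$ on $T$. With \eqref{eq:upper} and
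\eqref{eq:lower}, this yields $\PP(A_N)\le2\cdot2^{-N}$. Since $d\ge2$, we have
$N\to\infty$, and (i) follows.

\emph{Step 4: proof of (ii).} Suppose that $g\in\cH'$ vanishes on $\Gamma$ and
that $\nabla g(x)\ne0$ at some $x\in\Gamma_k$. By density, we may take $x$ in the
interior of $D$. The hypersurface $\{g=0\}$ splits a small neighborhood of $x$
into two connected open pieces that do not meet $\Gamma$. By
\eqref{eq:separate}, in each piece either all labels are at most $k$ or all
exceed $k$. Both kinds of label occur on open sets arbitrarily close to $x$, so
the two pieces are of opposite kinds. Thus $\{g=0\}$ lies in $\Gamma_k$ near $x$,
and $X=c_k$ there. This contradicts (i).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:grad}]
Apply Lemma~\ref{lem:compare}(ii) with $X'=X-\E X$, whose Cameron--Martin space is
$\{X_h:h\in\cH\}$. This proves the first claim. By \eqref{eq:krig}, the functional
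$w\mapsto\partial_iX_w(s)$ has $v_\Gamma=0$ for every $s\in\Gamma$. By
Proposition~\ref{prop:bound}, it is $\Pi_Z$-almost surely equal to its mean. Use
this on a countable dense subset of $\Gamma$ and extend by continuity.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:chart}]
Let $w$ be regular. If each $P_i$ is uniformly close enough to $\partial_iX_w$,
then $V\cdot\nabla X_w>0$ on all the sets $\{X_w=c_k\}$. Following the flow shows
that every point of $\{X_w=c_k\}$ is a limit of points where $X_w<c_k$ and of
points where $X_w>c_k$. So this set is the $k$th boundary. Off it, the sign of
$X_w-c_k$ is locally constant and is given by the nearby labels.

Let $w'$ be regular with the same partition. At points of a boundary interior to
$D$, the gradients of $X_w$ and $X_{w'}$ are positive multiples of each other.
By density the same holds on the whole boundary, so $V\cdot\nabla X_{w'}>0$ there.
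For $s$ in the $k$th boundary, both functions are therefore below $c_k$ at
$\varphi_{-1}(s)$ and above $c_k$ at $\varphi_1(s)$. This persists for $s$ in a
neighborhood of that boundary. Take a fine dyadic grid, let $F_k^0$ be the union
of the cubes that meet the $k$th boundary, and assign the other cubes to $F_k^\pm$
by sign. The resulting chart contains $w$ and $w'$.
\end{proof}

We will use the following consequence of (G1).
\begin{equation}\label{eq:unique}
\parbox{0.85\textwidth}{If $a\gamma_\Gamma^m$ and $a'\gamma_\Gamma^{m'}$ have the
same nonzero restriction to some Borel set, then $m=m'$ and $a=a'$.}
\end{equation}
Indeed, the two measures are not singular, so $m-m'\in\cH_\Gamma$. Their log
density ratio is Gaussian and has an atom, so its variance $\|m-m'\|_\cH^2$ is
zero.

\begin{proof}[Proof of Lemma~\ref{lem:local}]
We may assume that $\PP(W\in U)>0$.

\emph{Step 1: crossing times.} For $w\in U$ and $q\in Q\cap F_k^0$, there is
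exactly one $t\in(-1,1)$ with $X_w(\varphi_t(q))=c_k$. For each $k$, keep only one
such $q$ on each flow line, and enumerate the remaining pairs as $(q_i,k_i)$. Put
$x_i(t)=\varphi_t(q_i)$ and $b_i=c_{k_i}$, and let $\tau_i(w)$ be the crossing
time. The points $x_i(\tau_i)$ are distinct. They are dense in $\Gamma$, because
$\Gamma_k\subset F_k^0$ and the crossing time tends to $0$ as $q$ approaches
$\Gamma_k$. (If the list is finite or empty, the sequences below are eventually
constant.)

Put $g_i=\nabla X(x_i(\tau_i))$. On $\{W\in U\}$, the $\tau_i$ determine $Z$: for
$q\in F_k^0$, we have $X(q)>c_k$ exactly when the crossing time of $q$ is
negative, and for other $q$ the chart fixes the sign. Conversely, $Z$ determines
the $\tau_i$, and by Theorem~\ref{thm:grad} it determines the $g_i$ almost surely.
Let $\Pi_N$ be the law of $W$ given $W\in U$ and $(\tau_i,g_i)_{i\le N}$. By
martingale convergence, almost surely on $\{W\in U\}$,
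\begin{equation}\label{eq:mart}
\Pi_N\to\Pi_Z(\cdot\mid U)\quad\text{weakly.}
\end{equation}

\emph{Step 2: finitely many crossings.} Let $T$ be the open set of
$t\in(-1,1)^N$ for which the points $x_i(t_i)$ are distinct. Let
$\mathbf X_t=(X(x_i(t_i)))_{i\le N}$ have density $p_t$, and put
$J_t=\prod_{i\le N}|V\cdot\nabla X(x_i(t_i))|$. Write $\tau=(\tau_i)_{i\le N}$ and
$b=(b_i)_{i\le N}$. We need the following form of Rice's formula: for Borel
$F\ge0$,
\begin{equation}\label{eq:rice}
\E[F(\tau,W)\mathbf 1_U(W)]=\int_Tp_t(b)\,
\E[F(t,W)J_t\mathbf 1_U(W)\mid\mathbf X_t=b]\,dt ,
\end{equation}
with conditional laws defined by Gaussian regression.

To prove it, cover $U$ by countably many open balls $U'\subset U$, each with a
$\delta>0$ such that, for all $w\in U'$ and all $k$, $V\cdot\nabla X_w>0$ wherever
$|X_w-c_k|\le\delta$. It suffices to treat bounded continuous $F$ that vanish
outside $T'\times U'$, with $T'\subset T$ compact. The area formula for
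$t\mapsto\mathbf X_t$ and Fubini's theorem give, for almost every $b'\in\R^N$,
\[
\E\sum_{t:\,\mathbf X_t=b'}F(t,W)
=\int_Tp_t(b')\,\E[F(t,W)J_t\mid\mathbf X_t=b']\,dt .
\]
For $|b'-b|<\delta$ the sum has at most one nonzero term, and it tends to
$F(\tau,W)\mathbf 1_U(W)$ as $b'\to b$. On the right, $FJ_t$ is bounded and
continuous, $p_t$ is bounded for $t\in T'$, and $b'$ enters the conditional law
only through a continuous translation. Dominated convergence gives
\eqref{eq:rice}.

The factor $J_t$ is a function of $t$ and of the gradients at the points
$x_i(t_i)$. It therefore cancels when we condition on these gradients in
\eqref{eq:rice}. We conclude that
\[
\Pi_N=\gamma_N(\cdot\mid U),
\]
where $\gamma_N$ is the Gaussian law of $W$ given the values $b_i$ and gradients
$g_i$ at the points $x_i(\tau_i)$, $i\le N$, with these points treated as fixed.

\emph{Step 3: $\gamma_N(U)$ stays away from zero.} Fix an outcome for which
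\eqref{eq:mart} and Theorem~\ref{thm:grad} hold. Let $U_\delta$ be the open set of
points at distance more than $\delta$ from $E\setminus U$, and choose $\delta$ with
$\Pi_Z(U_\delta)>0$. By \eqref{eq:mart},
$\liminf_N\gamma_N(U_\delta)/\gamma_N(U)>0$. Choose $\sigma$ with
$\|h\|_E\le\sigma\|h\|_\cH$. The Cameron--Martin space of $\gamma_N$ is a closed
subspace of $\cH$, so (G2) gives
\[
\gamma_N(U_\delta)\le\Phi\big(\Phi^{-1}(\gamma_N(U))-\delta/\sigma\big).
\]
Since $\Phi(z-\delta/\sigma)/\Phi(z)\to0$ as $z\to-\infty$, it follows that
$\epsilon:=\inf_N\gamma_N(U)>0$.

\emph{Step 4: the limit.} Write $\gamma_N$ as the law of $m_N+G_N$, with $G_N$
centered. Then $G_N$ is the kriging error for the first $N$ points of a fixed
sequence. By martingale convergence in $E$, it converges in law to the centered
Gaussian measure whose Cameron--Martin space consists of the $h$ with $X_h=0$ and
$\nabla X_h=0$ at all these points. By density and Theorem~\ref{thm:grad}, this
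space is $\cH_\Gamma$. So the limit is $\gamma_\Gamma$.

The sequence $(\Pi_N)$ is tight and $\gamma_N\ge\epsilon\Pi_N$. Hence there are
compact sets $A,A'$ with $\gamma_N(A)\ge\epsilon/2$ and
$\PP(G_N\in A')>1-\epsilon/2$ for all $N$. It follows that $m_N$ lies in the
compact set $A-A'$. Along a subsequence, $m_N\to m$ and
$\gamma_N(U)\to\epsilon'>0$. For bounded continuous $f$ that vanish outside $U$,
\eqref{eq:mart} then gives
\[
\int f\,d\Pi_Z=\frac{\Pi_Z(U)}{\epsilon'}\int f\,d\gamma_\Gamma^m .
\]
This proves the lemma. By \eqref{eq:unique}, the whole sequence $m_N$ converges
to $m$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:law}]
Fix a $Z$ for which Theorem~\ref{thm:grad} holds, Lemma~\ref{lem:local} holds for
all charts, and $\Pi_Z$ is carried by regular elements with partition $Z$. Let $S$
be the set of such elements in the support of $\Pi_Z$. Then $\Pi_Z(S)=1$, and
$S\subset C_Z$ by Lemma~\ref{lem:chart}. Let $O$ be the union of the charts that
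meet $S$. These charts cover $S$. Each has positive $\Pi_Z$-measure, and so has a
pair $(a,m)$ from Lemma~\ref{lem:local}.

The pair does not depend on the chart. Indeed, if $w\in U\cap S$ and
$w'\in U'\cap S$, Lemma~\ref{lem:chart} gives a chart $U''$ that contains both.
The open sets $U\cap U''$ and $U'\cap U''$ meet the support of $\Pi_Z$, so
\eqref{eq:unique} applies to each. Thus $\Pi_Z$ is the restriction of
$a\gamma_\Gamma^m$ to $O$. In particular, $\gamma_\Gamma^m(O\setminus C_Z)=0$.

The measure $\gamma_\Gamma$ is carried by the closure of $\cH_\Gamma$ in $E$. By
Theorem~\ref{thm:grad}, $\gamma_\Gamma^m$-almost all $w$ have the same gradient
$\nabla X_w$ on $\Gamma$. Since $\Pi_Z\ll\gamma_\Gamma^m$, this is the gradient of
some $w_0\in S$. So $\gamma_\Gamma^m$-almost every $w\in C_Z$ is regular, shares a
chart with $w_0$, and lies in $O$. Hence $O$ and $C_Z$ differ by a
$\gamma_\Gamma^m$-null set. This proves \eqref{eq:law}, with
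$\gamma_\Gamma^m(C_Z)=1/a$.

Uniqueness follows from \eqref{eq:unique}. The last claim follows from
$\Pi_Z\ll\gamma_\Gamma^m$, since $\ell$ is Gaussian with variance $v_\Gamma(\ell)$
under $\gamma_\Gamma^m$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:matern}]
Part (i) is the usual local nondeterminism bound. A smooth bump of height one at
$x$ and radius $r$ has squared Cameron--Martin norm at most $Cr^{-2\nu}$, and
\eqref{eq:krig} applies. The points of a net are $c2^{-J}$-separated, and
$\det\Sigma$ is a product of successive conditional variances. This gives the
lower bound in (ii).

For the upper bound, let $\mathcal P$ be the space of polynomials of degree at
most $\lfloor\nu\rfloor$, and put $M_0=\dim\mathcal P$. If a measure
$\sum a_z\delta_z$ of bounded total variation is supported in a ball of radius
$r$ and annihilates $\mathcal P$, its Fourier transform is bounded by
$C\min\{1,(r|\xi|)^{\lfloor\nu\rfloor+1}\}$. Hence
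$\Var\sum a_zX(z)\le Cr^{2\nu}$.

For each dyadic subcube $P$ of $R'$ of generation $j\le J$, consider the
evaluation functionals on $\mathcal P$ at the net points above $P$. Select among
them a basis of their span with maximal volume, and let $S_P$ be the
corresponding set of at most $M_0$ points. By Cramer's rule, each of the
functionals is a combination of the selected ones with coefficients in $[-1,1]$.
The net points above $P$ lie in a ball of radius $C2^{-j}$. So for each such
point $x$,
\[
\Var(X(x)\mid X(z),z\in S_P)\le C2^{-2j\nu}.
\]
Every point is selected in generation $J$ at the latest. Order the points by the
first generation in which they are selected, and let $n_j\le M_02^{j(d-1)}$ be the
number first selected in generation $j$. Using the parent cube for $j\ge1$, we
obtain
\[
\det\Sigma\le C^N\prod_{j\le J}2^{-2j\nu n_j}
=C^N\,2^{-2J\nu N}\,2^{2\nu\sum_j(J-j)n_j}.
\]
Since $\sum_j(J-j)n_j\le CN$ and $2^J=N^{1/(d-1)}$, the upper bound follows.
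\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:matern}]
Take $E=C^p(D)$ and $W=X$.

(i) We show by induction on $j\le p$ that, almost surely, all derivatives of
order $j$ of every $h\in\cH_\Gamma$ vanish on $\Gamma$. The case $j=0$ holds by
definition. Let $X'$ be a Mat\'ern field with smoothness $\nu-j+1>1$. By
Lemma~\ref{lem:matern}(ii),
\[
\det\Sigma'/\det\Sigma\le\big(CN^{2(j-1)/(d-1)}\big)^N\le(CN)^N,
\]
because $j\le(d+1)/2$. Each derivative of $h$ of order $j-1$ lies in
$H^{\alpha-j+1}=\cH'$ and vanishes on $\Gamma$. By Lemma~\ref{lem:compare}(ii), so
does its gradient. This completes the induction, and
Proposition~\ref{prop:bound} gives (i).

(ii) Here $\nu>p\ge2$, so Assumption~\ref{ass:2} holds. By
Theorem~\ref{thm:law}, it suffices to find $h\in H^\alpha$ that vanishes on
$\Gamma$ and whose normal derivative of order $p$ vanishes nowhere on $\Gamma$.
Choose a noninteger $\theta\in(p,\nu)$ with $\nu-\theta<p-(d+1)/2$. Let
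$u=\prod_{k=1}^{K-1}(X-c_k)$, and let $f$ be $u^p$ times a smooth compactly
supported function equal to one near $D$. Then $f\in C^\theta$, and $f$ has the
required values and normal derivatives on $\Gamma$.

Expand $f$ in an orthonormal basis of compactly supported wavelets of regularity
greater than $\alpha$, with more than $p\theta$ vanishing moments \cite{meyer}.
Let $h$ be the sum of the terms whose support meets $\Gamma$. Both series converge
in $C^p$, and the omitted terms vanish near $\Gamma$. So $h$ and $f$ have the same
derivatives up to order $p$ on $\Gamma$.

On a small ball of radius $r$ centered on $\Gamma$, the Taylor polynomial $T$ of
$u$ satisfies $T=O(r)$ and $u=T+O(r^\theta)$. Thus $f=T^p+O(r^{p-1+\theta})$ there.
The retained coefficients at scale $r=2^{-j}$ are therefore
$O(r^{d/2+p-1+\theta})$. There are $O(r^{1-d})$ of them, since $\Gamma$ is a compact
piece of a $C^1$ hypersurface. Hence
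\[
\|h\|_{H^\alpha}^2\le C\sum_{r=2^{-j}}r^{-2\nu-d}\,r^{1-d}\,r^{d+2p-2+2\theta}
=C\sum_{r=2^{-j}}r^{2p-d-1-2(\nu-\theta)}<\infty .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:analytic}]
Rescale so that $\kappa=1$, and let $W$ be the field on an arbitrary cube that
contains $D$. By Proposition~\ref{prop:bound}, it suffices to show that
$\cH_\Gamma=\{0\}$ when $\Gamma\ne\emptyset$. The paths are real analytic. Near a
point $x\in\Gamma_k$ interior to $D$, the set $\Gamma$ is the zero set of
$f=X-c_k$, and $\nabla f(x)\ne0$.

For the random wave, every $h\in\cH$ is real analytic and solves $\Delta h+h=0$.
If $h\in\cH_\Gamma$, then $h$ and $\nabla h$ vanish on $\Gamma$ by
Theorem~\ref{thm:grad}. Uniqueness in the Cauchy--Kovalevskaya theorem gives
$h=0$.

For the squared exponential field, $\cH$ consists of the functions
$e^{-|s|^2/2}F(s)$, where $F$ is real on $\R^d$ and lies in the Fock space
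$\mathcal F$ of entire functions with
$\int_{\mathbb C^d}|F|^2e^{-|z|^2}<\infty$. Such $F$ satisfy
$|F(z)|\le Ce^{|z|^2/2}$. Suppose that $F\ne0$ vanishes on $\Gamma$. Complete $f$
to holomorphic coordinates $(f,z')$ near $x$ that are real on $\R^d$. Then
$F=\sum_{i\ge j}a_i(z')f^i$, with $j\ge1$ and $a_j\not\equiv0$. After moving $x$
along $\Gamma$, we may assume that $F/f^j$ is holomorphic and nonzero near $x$.
The case $j=1$ contradicts Lemma~\ref{lem:compare}(i) with $X'=X$.

For $j\ge2$ we lower the order of vanishing by the standard H\"ormander--Bombieri
construction. H\"ormander's theorem \cite{hormander} states that if
$\psi-\epsilon|z|^2$ is plurisubharmonic on $\mathbb C^d$ for some $\epsilon>0$,
then every $\bar\partial$-closed $(0,1)$-form in $L^2(e^{-\psi})$ equals
$\bar\partial u$ for some $u\in L^2(e^{-\psi})$. Take
\[
\psi(z)=\frac2j\log|F(z)|+\Big(1-\frac1j\Big)|z|^2
+d\log\frac{|z-x|^2}{4d+|z-x|^2}.
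\]
The complex Hessian of $d\log(4d+|z-x|^2)$ is at most $\frac14$ times the
identity, so $\psi-|z|^2/4$ is plurisubharmonic. Also $\psi\le|z|^2+C$, and near
$x$ the weight $e^{-\psi}$ is comparable to $|f|^{-2}|z-x|^{-2d}$.

Let $\chi$ be a smooth cutoff with small support that equals one near $x$. The
form $\bar\partial(\chi f)=f\,\bar\partial\chi$ lies in $L^2(e^{-\psi})$, so it
equals $\bar\partial u$ with $u\in L^2(e^{-\psi})$. Then $g=\chi f-u$ is entire,
and $g\in\mathcal F$ because $\psi\le|z|^2+C$. Near $x$, the function $u$ is
holomorphic and $|u/f|^2|z-x|^{-2d}$ is integrable. So $u/f$ is holomorphic there
and vanishes at $x$. Thus $e^{-|s|^2/2}\operatorname{Re}g(s)$ belongs to $\cH$, and
near $x$ it equals $f$ times a smooth positive function. This again contradicts
Lemma~\ref{lem:compare}(i).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cov}]
The law of $(Y_i)_i$ given $Z$ does not depend on $\vartheta$. In (i) and (ii) it
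therefore suffices to consider the law of $Z$.

(i) For $d\le3$, the law of $\widetilde X$ on $D$ is equivalent to that of
$\kappa^\nu$ times the Mat\'ern field with $\kappa=1$ \cite{zhang}. So
$(\kappa,c,\beta)$ and $(1,\kappa^{-\nu}c,\rho(\vartheta))$ give equivalent laws.
It remains to change the thresholds from $c$ to $c'$.

Let $\phi$ be an increasing homeomorphism of $\R$ with $\phi(u)=u+c_k'-c_k$ near
each $c_k$. The continuous function $\phi(X)-X$ equals $c_k'-c_k$ near
$\{X=c_k\}$. It is a uniform limit of smooth functions $h$ that agree with it on a
fixed neighborhood of these level sets. We can take the $h$ from one
deterministic countable family, by using smooth dyadic partitions of unity with
coefficients in $\mathbb Q\cup\{c_k'-c_k\}_k$. For one such $h$, the partition of
$X+h$ by $c'$ equals the partition of $X$ by $c$. By (G1) and a union bound over
the family, every null set for the thresholds $c'$ is a null set for $c$. The
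converse holds by symmetry.

(ii) By (i), it suffices to fix $\kappa$ and $c$ and show that the law of $Z$
under $\beta$ is absolutely continuous with respect to its law under any
$\beta'$. We shift each scale of the field only where it can affect the
partition. The idea of paying relative entropy only for the explored part of a
field is used in Gaussian percolation \cite{dewan}.

Write $\widetilde X=\sum_{j\ge0}G_j$, with independent stationary fields $G_j$
whose spectral densities are a constant times
\[
(4^j\kappa^2+|\xi|^2)^{-\alpha}-(4^{j+1}\kappa^2+|\xi|^2)^{-\alpha}
\ge c\,4^j(4^j+|\xi|^2)^{-\alpha-1}.
\]
Then $\Var\sum_{i\ge j}G_i(s)=4^{-j\nu}$, and the Cameron--Martin norm of $G_j$
satisfies
\[
\|u\|_j^2\le C4^{j\alpha}\sum_{|a|\le\alpha+2}4^{-j|a|}\|\partial^au\|_{L^2}^2 .
\]
Choose $\sigma\in(\nu+(d-1)/2,\nu_B)$ and $\theta\in(0,1)$ with
$\theta>2\nu+d-2\sigma$. Since $B$ is locally $C^\sigma$, a Littlewood--Paley
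decomposition gives $(\beta-\beta')B=\sum_jb_j$ on $D$, with
$\|\partial^ab_j\|_\infty\le C_a2^{j(|a|-\sigma)}$.

Fix $J\ge0$ and put $S_j=\beta B+\sum_{i<j}G_i$. Call a grid point
$z\in2^{-j}\mathbb Z^d\cap D$ \emph{active} if $j\le J$ or if $S_j(z)$ is within
$2^{-j\theta}$ of a threshold. For $j>J$ this has probability at most
$C2^{-j\theta}$. Take a partition of unity on $D$ by smooth bumps of radius
$C2^{-j}$ centered at the grid points. Let $\chi_j$ be the sum of the bumps at the
active points, and put $u_j=\chi_jb_j$. Then $u_j$ is a function of
$G_0,\dots,G_{j-1}$, and
\[
\E\|u_j\|_j^2\le C2^{j(2\nu+d-2\sigma-\theta)}\qquad\text{for }j>J .
\]
By (G1) and the chain rule, the relative entropy of the law of $(G_j+u_j)_j$ with
respect to that of $(G_j)_j$ is $\frac12\sum_j\E\|u_j\|_j^2<\infty$. Hence the
partition of
\[
X^{(J)}=\beta'B+\sum_j(G_j+u_j)=X-\sum_j(1-\chi_j)b_j
\]
has a law that is absolutely continuous with respect to the law of $Z$ under
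$\beta'$.

Let $\theta<\theta'<1$. By H\"older continuity of $X$, Gaussian tail bounds and
the Borel--Cantelli lemma, there is an almost surely finite $A$ such that
$|X(s)-S_j(z)|\le A2^{-j\theta'}$ for all $j$, all grid points $z$ of generation
$j$ and all $s\in D$ with $|s-z|\le C2^{-j}$. Suppose that $X^{(J)}(q)\ne X(q)$,
and let $j>J$ be the first index with $\chi_j(q)\ne1$. There is an inactive $z$
within $C2^{-j}$ of $q$. Both $X(q)$ and $X^{(J)}(q)$ are within
$A2^{-j\theta'}+C2^{-j\sigma}$ of $S_j(z)$, which is more than $2^{-j\theta}$ from
every threshold. Once $J$ is large in terms of $A$, the two fields thus have the
same partition. The probability of this tends to one as $J\to\infty$, which proves
the absolute continuity.

(iii) Let $\kappa=1$ and fix $\beta$. We first show that, almost surely on
$\{\Gamma\ne\emptyset\}$ under the joint law of $(\widetilde X,B)$,
\begin{equation}\label{eq:notrace}
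\text{no $h\in H^\alpha(\R^d)$ agrees with $B$ on $\Gamma$.}
\end{equation}
Condition on $X$ over all of $\R^d$, so that $\Gamma$ is fixed. Let $f$ and $f_B$
be the spectral densities of $\widetilde X$ and $B$. Conditionally, $B$ is
Gaussian with a stationary covariance whose spectral density is
\[
(1/f_B+\beta^2/f)^{-1}\ge c(1+|\xi|^2)^{-\mu-d/2},\qquad\mu=\nu+(d-1)/2 .
\]
If $\Gamma\ne\emptyset$, there are two open balls with different labels. By
\eqref{eq:separate}, some projection of $\Gamma$ on a hyperplane has nonempty
interior. So $\Gamma$ has positive $(d-1)$-dimensional Hausdorff measure.

Fix an integer $p>\alpha$, let $M_0$ be the dimension of the space of polynomials
of degree less than $p$, and choose an integer $L$ with $2^L>3^dM_0$. Call a
half-open dyadic cube $P$ of side $r_P\le1$ \emph{rich} if $\Gamma\cap P$ contains
$M_0+1$ points at mutual distances at least $2^{-L}r_P$. If $P$ is not rich, then
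$\Gamma$ meets at most $3^dM_0$ of its subcubes of side $2^{-L}r_P$. The points of
$\Gamma$ that lie in finitely many rich cubes therefore form a set of Hausdorff
dimension less than one. So the points in infinitely many rich cubes have
positive $(d-1)$-dimensional measure, and this forces
$\sum_{P\text{ rich}}r_P^{d-1}=\infty$.

For each rich $P$, choose a functional $\ell_P=\sum a_z\delta_z$ on these $M_0+1$
points, with $\max|a_z|=1$, that annihilates the polynomials of degree less than
$p$. Put
\[
\mathcal E(h)=\sum_{P\text{ rich}}r_P^{-2\nu}\ell_P(h)^2 .
\]
By Lemma~\ref{lem:matern}(i), $r_P^{-2\nu}\Var(\ell_P(B)\mid X)\ge cr_P^{d-1}$. For
any event $A$ of positive probability, there is $c_A>0$ such that
$\E[g^2\mathbf 1_A]\ge c_A\Var g$ for all Gaussian variables $g$. Applying this
conditionally to the events $\{\mathcal E(B)\le M\}$ shows that
$\mathcal E(B)=\infty$ almost surely.

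On the other hand, let $h\in H^\alpha$ have Littlewood--Paley pieces $h_i$, so
that $e_i=2^{i\alpha}\|h_i\|_{L^2}$ is square summable. The Plancherel--P\'olya
inequality \cite{triebel} gives
$\sum_{r_P=2^{-j}}\sup_P|g|^2\le C2^{ld}\|g\|_{L^2}^2$ whenever $l\ge j$ and $g$ has
spectrum in $\{|\xi|\le C2^l\}$. For $i\ge j$, apply it to $h_i$ with $l=i$. For
$i<j$, use Taylor's formula and apply it to the derivatives of $h_i$ of order $p$
with $l=j$. This yields
\[
2^{j\nu}\Big(\sum_{P\text{ rich},\ r_P=2^{-j}}\ell_P(h)^2\Big)^{1/2}
\le C\sum_{i\ge j}2^{-(i-j)\nu}e_i+C\sum_{i<j}2^{-(j-i)(p-\alpha)}e_i .
\]
By Young's inequality, $\mathcal E(h)<\infty$. Since $\mathcal E$ depends only on
values on $\Gamma$, this proves \eqref{eq:notrace}.

Now give $\beta$ a Gaussian prior. By Fubini's theorem, for almost every $B$,
\eqref{eq:notrace} holds almost surely on $\{\Gamma\ne\emptyset\}$. Fix such a $B$,
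and take $W=(\widetilde X,\beta)$ and $X_{(h,b)}=h+bB$. By \eqref{eq:notrace},
every $(h,b)\in\cH_\Gamma$ has $b=0$, so the kriging variance of $\beta$ is zero.
By Propositions~\ref{prop:bound} and~\ref{prop:posterior}, $\hat\rho_n\to\beta$
almost surely on $\{\Gamma\ne\emptyset\}$, for Lebesgue almost every $\beta$. Part
(i) transfers this to every $\vartheta$ with $\rho(\vartheta)=\beta$.
\end{proof}

\end{document}
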